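# A one-dimensional proof of the convergence theorem for the mixed Euler method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kramer and Mattheij showed that a mixed Euler step for $\dot x=M(x)f(x)$ ends in an explicit small ball with the zero $x^*$ of $f$ on its boundary. Their hypotheses are that the stepsize is suitably restricted and that both iterates lie in a ball around $x^*$ on which $f$ and $M$ are Lipschitz and $Mf$ is strongly dissipative towards $x^*$. We prove this theorem, with the same constants, by projecting the step on a line. What remains is a Lipschitz bound for one scalar function and Thales' theorem. Under the same assumptions on $f$ and $M$ we show that admissible steps exist, and that a sequence of them converges to $x^*$ if the stepsizes have infinite sum.

## §1 Introduction

A zero $x^*$ of a function $f:\mathbb R^n\to\mathbb R^n$ can be sought by following the solution of

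$$\dot x=M(x)f(x),\qquad x(0)=x_0 \tag{1.1}$$

to its rest point. Here $M(x)$ is a preconditioning matrix. The choice $M=-J^{-1}$, with $J$ the Jacobian of $f$, gives Davidenko's equation. In [6] Kramer and Mattheij treat $M$ explicitly and $f$ implicitly, which leads to the *mixed Euler method*

$$x_{i+1}=x_i+h_iM(x_i)f(x_{i+1}),\qquad h_i>0. \tag{1.2}$$

Their main result on (1.2) as a root finder, [6, Th. 4.2], confines $x_{i+1}$ to a ball of half the radius of the usual contraction bound. Its proof, the only one known to us, consists of two computations: a chain of inner product estimates, and an expansion of the squared distance to the centre of the ball.

We look instead along the line through $x^*$ and $x_{i+1}$. There (1.2) is a backward Euler step for a scalar linear equation, and the ball is found from a right angle without computation. The original proof is already short, so the gain is modest. In particular our scalar bound is equivalent to the inequality reached by the first computation in [6]. This is unavoidable, since the theorem is equivalent to it as well.

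The geometry has precedents. For constant $M$ the theorem is a pointwise form of the cocoercivity of the resolvent of a strongly monotone operator (cf. [1, Ch. 23]). Such properties are pictured by discs in [3], and Ryu, Hannah and Yin [8] prove them systematically by orthogonal projection and plane geometry. We borrow that point of view, but none of these results. Existence of implicit steps under a global one-point dissipativity condition, without a varying preconditioner, is studied in [2].

The proof is given in §2 and does not depend on the later sections. In §3 we show that steps satisfying the hypotheses exist. In §4 we give a direct proof of the convergence of (1.2) as an integrator, [6, Th. 3.10], for iterates that stay in the region of dissipativity.

## §2 Convergence of the iterative process

We use the Euclidean norm and inner product, and the assumptions of [6, §4]. Thus $f(x^*)=0$, and on a ball $D$ with centre $x^*$ the function $f$ is continuously differentiable with $\|J\|\le C_J$, the matrix $M$ has Lipschitz constant $L_M$, and for some $\alpha>0$

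$$\forall z\in D:\quad\langle z-x^*,M(z)f(z)\rangle\le-\alpha\|z-x^*\|^2. \tag{2.1}$$

In all proofs we put the origin at $x^*$. The mean value inequality then gives $\|f(z)\|\le C_J\|z\|$ on $D$. We write $B[x]$ for the closed ball that has the segment from $0$ to $x$ as a diameter.

**2.2 Theorem** (cf. [6, Th. 4.2], where $b>1$ is assumed)

*Let $x_i,x_{i+1}\in D$ satisfy (1.2) and suppose that*

$$b:=1+h_i\left(\alpha-C_JL_M\|x_i-x_{i+1}\|\right)$$

*is positive. Then $x_{i+1}$ lies in the closed ball with centre $\left(1-\frac1{2b}\right)x^*+\frac1{2b}x_i$ and radius $\frac1{2b}\|x_i-x^*\|$.*

**Proof**

Write $x,y,h$ for $x_i,x_{i+1},h_i$. The claim is that $by\in B[x]$, so we may assume $y\ne0$. The scalar function

$$q(z):=-\langle y,M(z)f(y)\rangle/\|y\|^2$$

has Lipschitz constant $C_JL_M$ on $D$, and $q(y)\ge\alpha$ by (2.1). Hence $1+hq(x)\ge b$.

The orthogonal projection of $x=y-hM(x)f(y)$ on the line through $0$ and $y$ is $(1+hq(x))y$. By Thales' theorem this point is in $B[x]$. So is $0$, and $by$ lies between the two. □

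**Remarks**

1. Write the projection of $x$ as $\beta y$, i.e. $\beta=\langle x,y\rangle/\|y\|^2$. The relation $\beta=1+hq(x)$ says that $y$ is obtained from this projection by a backward Euler step for $\dot\xi=-q(x)\xi$.

2. The line meets $B[x]$ exactly in the segment from $0$ to $\beta y$. For $y\neq0$ the conclusion is therefore equivalent to $\beta\ge b$, which is inequality (1) in the proof in [6].

The theorem gives the rate of convergence by an argument familiar from the proximal point algorithm (cf. [7]).

**2.3 Corollary**

*Let $\{x_i\}\subset D$ satisfy (1.2), with $b\ge1$ at every step. Then for all sufficiently large $i$*

$$\|x_{i+1}-x^*\|\le\frac{\|x_i-x^*\|}{1+\alpha h_i/2}.$$

*So $x_i\to x^*$ if $\sum h_i=\infty$, and the convergence is superlinear if $h_i\to\infty$.*

**Proof**

Theorem 2.2 gives $\|x_{i+1}\|\le\|x_i\|/b$. Since $b\geq1$ it also gives $x_{i+1}\in B[x_i]$, which means

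$$\|x_i-x_{i+1}\|^2\le\|x_i\|^2-\|x_{i+1}\|^2.$$

Summation shows that $\|x_i-x_{i+1}\|\to0$. Hence $b\ge1+\alpha h_i/2$ eventually. □

## §3 Existence of the next iterate

Theorem 2.2 takes the solution of (1.2) as given. The same projection, combined with the standard fixed point argument for variational inequalities (cf. [5, Ch. I]), produces one. We use Brouwer's theorem: a continuous map of a closed ball in $\mathbb R^n$ into itself has a fixed point.

**3.1 Property**

*Let $x_i\in D$ and $h_i>0$ satisfy*

$$C_JL_M\|x_i-x^*\|\cdot\min\{1,\;h_iC_J\|M(x_i)\|\}<\alpha.$$

*Then (1.2) has a solution $x_{i+1}\in D$ with $b>1$.*

**Proof**

Write $x,h$ for $x_i,h_i$. If $x=0$, take $x_{i+1}=0$. Otherwise let $P$ be the nearest point map onto $B[x]\subset D$. By Brouwer's theorem there is a $y\in B[x]$ with

$$y=Pw,\qquad w:=x+hM(x)f(y).$$

Here $y\ne0$, because $f(0)=0$ and $Px=x\neq0$. Both $x$ and $y$ are in $B[x]$ and $P$ is nonexpansive, so

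$$\|y-x\|\le\min\{\|x\|,\|w-x\|\}\le\|x\|\min\{1,\;hC_J\|M(x)\|\}.$$

Hence the constant $b$ formed with $x$ and $y$ exceeds $1$.

Since $y=Pw$ and $0\in B[x]$, we have $\langle y,w-y\rangle\ge0$. With $q$ and $\beta$ as in §2 this reads $\beta\ge1+hq(x)$, and $1+hq(x)\ge b>1$ as before. So $y$ lies strictly between the points $0$ and $\beta y$ of $B[x]$, and is an interior point. Therefore $w=Pw=y$. □

Along such steps $\|x_i-x^*\|$ does not increase, and $M$ is bounded on $D$. So for every $x_0\in D$ a small constant stepsize is admissible throughout, and Corollary 2.3 gives convergence. Once $C_JL_M\|x_i-x^*\|<\alpha$, every stepsize is admissible. This is asserted in [6, Cor. 4.3], but it holds only for a suitably chosen solution of (1.2), as the following example shows.

**3.2 Example**

Let $Q(\theta)$ be the rotation of the plane through the angle $\theta$, and take

$$f(z)=-Q(\|z\|^2)z,\qquad M(z)=Q(-\|z\|^2).$$

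Then (2.1) holds with $x^*=0$ and $\alpha=1$ on the disc $D$ of radius $2$. For $0<\|x\|\le\frac12$ let $y\in D$ be the positive multiple of $x$ with $\|y\|^2=\|x\|^2+\pi$. Then $M(x)f(y)=y$, so $y$ solves (1.2) with $h=1-\|x\|/\|y\|$. However small $x$ is, this step moves away from $x^*$, and so it cannot have $b>1$.

## §4 The integration method

In [6, Th. 3.10] the iterates are compared with the solution of (1.1) through an interpolant and a lemma on perturbed differential equations. Neither is needed, as the classical argument for Euler's method (cf. [4, §I.7]) applies directly.

In addition to the assumptions of §2, let $f$ and $M$ be $C^1$ on $\mathbb R^n$. Put $G(u,v):=M(u)f(v)$, and choose $V,\lambda$ such that on $D\times D$

$$\|G\|\le V,\qquad\|G(u,v)-G(u',v')\|\le\lambda\max\{\|u-u'\|,\|v-v'\|\}.$$

**4.1 Theorem**

*Let $x_0,\dots,x_j\in D$ satisfy (1.2), with $T=\sum_{i<j}h_i$ and $H=\max_{i<j}h_i$. Then the solution $x(t)$ of (1.1) exists for all $t\ge0$, and*

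**a** $\quad\|x(T)-x_j\|\le2VH(e^{\lambda T}-1)$,

**b** $\quad\|x(t)-x^*\|\le e^{-\alpha t}\|x_0-x^*\|$.

**Proof**

By (2.1) we have $\frac{d}{dt}\|x\|^2\le-2\alpha\|x\|^2$ on $D$. So $x(t)$ stays in $D$, exists for all $t\geq0$ and satisfies **b**.

Put $t_i:=\sum_{k<i}h_k$ and $d_i:=\|x(t_i)-x_i\|+2VH$. For $t\in[t_i,t_{i+1}]$ both $x_i$ and $x_{i+1}$ are within distance $d_i$ of $x(t)$. Integrating $G(x(t),x(t))-G(x_i,x_{i+1})$ over this interval gives $d_{i+1}\le(1+\lambda h_i)d_i$. Since $d_0=2VH$, part **a** follows. □

The statement in [6] asks that $x_i\to x^*$, but does not require the iterates to lie in $D$. Some further restriction is necessary.

**4.2 Example**

Take $f(x)=x^3-x$ and $M(x)=1+x^4$, with $x^*=0$ and $D=[-\frac12,\frac12]$. Start at $x_0=1$, so that $x(t)\equiv1$, and use a small constant stepsize $h$.

The positive root $x_1\sim(2h)^{-1/2}$ of $2hx_1(x_1+1)=1$ satisfies (1.2). The next step requires $z+hM(x_1)(z-z^3)=x_1$. This has a root $x_2\in(0,\frac12)$, because $\frac38hx_1^4>x_1$ for small $h$. From there on we can choose $0<x_{i+1}\le x_i/(1+\frac34h)$. So $x_i\to0$ for arbitrarily small $h$, although $x(t)$ never moves.

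## Conclusion

Along the line through the zero and the new iterate, a mixed Euler step is a scalar backward Euler step. Under the assumptions of §2 the constant $b$ of Kramer and Mattheij is a lower bound for its damping factor, and their ball is the Thales ball over the segment from $x^*$ to $x^*+(x_i-x^*)/b$.
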